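# Precision-Recall Curves Can Collapse Under Maximum Likelihood Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision-recall curve of a generative model can be approximated by replacing both the model and the target with their maximum likelihood fits in an exponential family. We determine how pessimistic this approximation can be on finite spaces. Our main result is a Markov random field of treewidth two, over a fixed alphabet, in which fitting turns a recall of $1-2^{-\Omega(n)}$ into a recall of $2^{-\Omega(n)}$. The treewidth and the orders of both exponents are optimal. We also show that every family other than a histogram can overstate the losses by a factor of two, and we characterize the families for which the error in the precision-recall curve is bounded by a fixed power.

## 1 INTRODUCTION

Precision-recall curves separate two failures of a generative model $Q$: producing samples that are unlikely under the target $P$, and missing parts of $P$ (Sajjadi et al., 2018). Djolonga et al. (2020) placed these curves in a family of Rényi divergence frontiers. Since the frontiers are rarely available exactly, they discuss quantizing the two distributions, or fitting both in an exponential family such as the Gaussians or a tractable Markov random field.

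Quantization is never pessimistic (their Proposition 8). For maximum likelihood fits they prove the same for one frontier, the inclusive KL frontier restricted to the family (their Proposition 9), and they plot a Gaussian example in which other frontiers are pessimistic. This leaves open whether the guarantee extends to other frontiers for well-chosen families, and how large the error can otherwise be.

In this work we answer both questions on finite spaces. The sufficient statistics are then bounded, so the error cannot come from a distant outlier, as it can for Gaussians.

**Contributions.** (1) We show that only histograms are never pessimistic, with a sharp gap of a factor of two, and that for no other family does the restricted guarantee extend to any other frontier. (2) We characterize the families with bounded distortion at the orders $\alpha>1$, which include the precision-recall curve. (3) As our main result, we construct a random field of treewidth two in which an exponentially small loss of recall is reported as an almost total one, and we prove matching bounds. (4) We deduce exponential lower bounds on sample size and on parameter size.

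A simple example shows how fitting magnifies errors. Let $Q$ be the point mass at $0\in\{0,1\}^n$, and let $P$ move mass $t$ to the all-ones word. The true recall is $1-t$, while the fitted product distributions report $(1-t)^n$, because one discrepancy is counted $n$ times. One might expect such overcounting to be the only problem in a tractable model. We will see that on a path the error in total variation indeed grows at most linearly, and that one more edge can make it grow exponentially.

## 2 FITTED FRONTIERS

Let $\mathcal X$ be finite, and let $D_\alpha$ be the Rényi divergence of order $\alpha\in(0,\infty]$, with $D=D_1$. We use its standard properties from van Erven and Harremoës (2014). The *exclusive* region of $(P,Q)$ consists of the pairs $(D_\alpha(R\|Q),D_\alpha(R\|P))$ over all distributions $R$. The *inclusive* region has the arguments of each divergence swapped, and the frontiers are the Pareto boundaries of these regions.

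The model $Q$ has precision $\pi$ at recall $\rho$ if $Q\ge\pi R$ and $P\ge\rho R$ for some distribution $R$. Up to taking logarithms, this is the exclusive case with $\alpha=\infty$. At any positive precision the recall is at most $P(\operatorname{supp}Q)$.

### 2.1 Maximum Likelihood Fits

Fix a base measure $h>0$ and a nonconstant statistic $\nu$. Let $V$ be the space of affine functions of $\nu$, and put $d=\dim V-1$. The family $\mathcal M$ consists of the distributions $he^f$ with $f\in V$. It is a *histogram family* if $V$ contains all functions of $\nu$, in which case fitting amounts to quantization.

A *face* is the zero set of a nonnegative $f\in V$, and a *facet* is a maximal proper face. These correspond to the faces and facets of the polytope $\operatorname{conv}\nu(\mathcal X)$.

The *fit* $\hat P$ is the maximizer of $H_h(R)=-\sum R\log(R/h)$ among distributions with $\mathbb E_R\nu=\mathbb E_P\nu$. We use the following classical facts (Barndorff-Nielsen, 1978; Csiszár and Matúš, 2003).

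- The fit is the only element of the closure of $\mathcal M$ with these moments, and it depends continuously on $P$.
- Its support is the smallest face containing $\operatorname{supp}P$. On that face $\log(\hat P/h)$ agrees with an element of $V$.
- We have $D(P\|\hat P)=H_h(\hat P)-H_h(P)$, and $D(P\|R)=D(P\|\hat P)+D(\hat P\|R)$ for $R\in\mathcal M$.

### 2.2 Distortion

**Definition 1.** The *distortion* $\kappa_\alpha(\mathcal M)$ is the least $c$ such that $D_\alpha(\hat P\|\hat Q)\le cD_\alpha(P\|Q)$ for all $P,Q$. It is infinite if no such $c$ exists.

Equivalently, for either type of frontier, $c$ times any point of the true region is coordinatewise at least some point of the fitted region. One direction replaces $R$ by $\hat R$, and the other takes $R=P$ or $R=Q$.

Merging points with equal $\nu$ does not change divergences between fits. It does not increase other divergences, and it preserves them for distributions proportional to $h$ on each merged cell. We therefore assume that $\nu$ is injective. A *vertex* is a point that forms a face by itself.

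## 3 CHARACTERIZATION OF THE DISTORTION

Histogram families have distortion one, by data processing. Every other family can double the size of a dropped mode.

**Proposition 1.** *If $\mathcal M$ is not a histogram family, there are $Q=\hat Q$ and $y\notin\operatorname{supp}Q$ such that $P_t=(1-t)Q+t\delta_y$ satisfies*
$$\hat P_t(\operatorname{supp}Q)\le1-(2-o(1))t\qquad(t\to0).$$
*Hence $\kappa_\alpha\ge2$ for every $\alpha\in(0,\infty]$. Equality holds for the family of two independent bits.*

*Proof sketch.* A minimal set of vertices that is not a face lets us move mass $2t$ off the support of $Q$ without changing the moments of $P_t$. Maximizing entropy uses this freedom. ∎

Restricting $R$ to $\mathcal M$ helps only in the case found by Djolonga et al. (2020).

**Proposition 2.** *Suppose that $\mathcal M$ is not a histogram family. Fix any order and type of frontier other than the inclusive one with $\alpha=1$, and restrict $R$ to $\mathcal M$. Then there are fully supported $P,Q$ and a point of their region such that no point of the fitted region is coordinatewise at most it.*

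We next ask when the distortion is finite. For $\alpha=\infty$, a bound $c$ means that precision $\pi$ at recall $\rho$ is always reported as at least $(\pi^c,\rho^c)$. Each facet $F$ is the zero set of a unique nonnegative $\ell_F\in V$ whose least positive value is $1$.

**Definition 2.** The family is *smooth* if, for every vertex $v$ and every facet $F\ni v$, some point $e$ with $\ell_F(e)=1$ lies on all the other facets through $v$.

The functions $\ell_F$ with $F\ni v$ are then linearly independent, so exactly $d$ facets meet at each vertex. The condition resembles the smoothness criterion for toric varieties, without integrality. Product families and multinomial families are smooth.

**Proposition 3.** *For each $\alpha\in(1,\infty]$, the distortion $\kappa_\alpha(\mathcal M)$ is finite if and only if $\mathcal M$ is smooth.*

*Proof sketch.* In a smooth family, $\hat P(x)$ is within constant factors of $\prod_F(\mathbb E_P\ell_F)^{\ell_F(x)}$, which is increasing in $P$. Conversely, comparing decay rates near a vertex shows that any such monotonicity forces smoothness. ∎

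## 4 MARKOV RANDOM FIELDS

The pairwise field on a graph has a letter from $[q]$ at each site, where $q\ge2$. Its base measure is uniform, and its fit matches all site and edge marginals. We write TV for total variation distance.

### 4.1 Trees

**Proposition 4.** *If two edges of the graph share a site, then $\kappa_\alpha=\infty$ for all $\alpha>1$. On a tree with $n\ge2$ sites, $\kappa_\alpha=n-1$ for all $\alpha\le1$, and*
$$\mathrm{TV}(\hat P,\hat Q)\le2\sum_e\mathrm{TV}(P_e,Q_e)\le2(n-1)\,\mathrm{TV}(P,Q),$$
*where $P_e,Q_e$ are the edge marginals.*

Thus the range $\alpha>1$ in Proposition 3 cannot be enlarged. The upper bounds for trees are standard subadditivity arguments (see Ding et al., 2021), which we include for comparison with the next result.

### 4.2 Collapse at Treewidth Two

Let $\Theta_n$ consist of a path with sites $1,\dots,n$ and of $n+1$ further sites, each adjacent to $1$ and $n$. It has $2n+1$ sites and treewidth two, so exact inference on it takes linear time.

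**Proposition 5 (main result).** *Fix $q$. In each case below, for all large $n$, there are distributions $P$ and $Q=\hat Q$ with*
$$P\ge(1-\eta)Q,\qquad\eta=O(n2^{-n}),$$
*and with the following property.*

*(a) On the cycle with $n$ sites and $q\ge66$, we have $\hat P(\operatorname{supp}\hat Q)\le1/2$.*

*(b) On $\Theta_n$ with $q\ge270$, we have $\hat P(\operatorname{supp}\hat Q)=O(n^32^{-n})$.*

The model $Q$ has precision $1$ at recall $1-\eta$, and all its true frontiers pass within $O(\eta)$ of the origin. In (b), the fitted recall is $O(n^32^{-n})$ at every positive precision.

*Proof sketch.* A chain of Möbius bands has no nonzero 2-cycle, but it carries a 2-chain with an exponentially small boundary. We encode its incident vertex-edge-triangle triples as words on the cycle, so that edge marginals compute the boundary. The positive and negative parts of the chain give two distributions with disjoint supports and nearly equal marginals, each determined by its marginals. A small contamination makes their marginals equal, which proves (a). For (b), the additional sites give each positive word $2^n$ times as many extensions as a negative word, without revealing the sign to any edge. ∎

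Zero probabilities are not essential. Mixing both distributions with sufficiently little uniform noise preserves $P\ge(1-\eta)Q$ and, by continuity, changes $\mathrm{TV}(\hat P,\hat Q)$ arbitrarily little.

The examples also transfer to other models. Part (a) applies to any graph with an induced $n$-cycle, by freezing the other sites. Both parts apply to Ising models of bounded treewidth: encode each letter by $q$ indicator bits, and join the bits of equal or adjacent sites. The valid encodings form a face, on which the Ising model is the original field.

### 4.3 Optimality

Proposition 4 shows that the treewidth cannot be lowered. Neither exponent can be improved beyond a constant factor.

**Proposition 6.** *Consider a pairwise field with $n$ sites and treewidth $w$.*

*(a) If all site and edge marginals of $P$ and $Q$ are within $\varepsilon$ in total variation, then $\mathrm{TV}(\hat P,\hat Q)\le C^n\varepsilon^{1/4}$, where $C$ depends only on $q$ and $w$.*

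*(b) If $P\ge(1-\eta)Q$ with $\eta<1$, then $\hat P(\operatorname{supp}\hat Q)\ge q^{-n/(1-\eta)}$.*

## 5 CONNECTIONS TO EXISTING WORK

Liu et al. (2021) and Pillutla et al. (2023) bound the quantization and sampling errors of divergence frontiers. The latter also study Gaussian fits experimentally. We are not aware of earlier worst-case bounds for fitted frontiers.

The closest work is that of Straszak and Vishnoi (2019). They show that changing the mean by $\delta$ changes the maximum entropy distribution by at most $\mathrm{poly}(d,\log(1/\delta))\sqrt\delta$ in total variation, provided that the facets of the marginal polytope have polynomially bounded integer coefficients. Proposition 5 shows that this hypothesis cannot be replaced by 0/1 statistics and linear-time inference.

They also use the flat polytopes of Alon and Vu (1997) to show that nearly optimal parameters can be superpolynomially large, and they ask for an example with 0/1 statistics. Franks and Reichenbach (2021) obtain such examples from sparse three-way arrays. Both results concern exponentially small error. Proposition 8 below holds at treewidth two and for an error that grows linearly in $n$.

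Our construction borrows the chain of Möbius bands from Newman (2019), who credits it to Speyer and uses it to produce large torsion in homology. De Loera and Onn (2006) showed that the pairwise marginals of three variables can encode any rational polytope when the alphabets are allowed to grow. The new steps here are the encoding on a cycle with a fixed alphabet and the amplification in part (b).

The products in the proof of Proposition 3 are the toric Bézier functions of Krasauskas (2002). Garcia-Puente and Sottile (2010) relate them to maximum likelihood estimation.

## 6 PRACTICAL CONSEQUENCES

**Estimating the fitted curve.** One reason to fit a family with $O(n)$ parameters is the hope of needing few samples. This can fail even for the point of the fitted curve at which precision equals recall, whose value is $1-\mathrm{TV}(\hat P,\hat Q)$.

**Proposition 7.** *Fix $q\ge66$. Consider estimating $\mathrm{TV}(\hat P,\hat Q)$ to within $1/5$, with probability $2/3$, from independent samples of arbitrary $P$ and $Q$. On the path with $n$ sites, $O(n^2)$ samples suffice. On the cycle, the sample complexity is $2^{\Theta(n)}$.*

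**Bounding the parameters.** Parameters are usually kept small by regularization or early stopping. This can leave the likelihood far from its supremum.

**Proposition 8.** *Let $Q$ be the distribution constructed for Proposition 5(b), and let $R_\theta\propto\exp\sum_e\theta_e(x_e)$. Then $\inf_\theta D(Q\|R_\theta)=0$, but*
$$D(Q\|R_\theta)\ge n\left(\log2-2^{7-n}\|\theta\|_\infty\right).$$

## 7 CONCLUSIONS

On finite spaces, the two known guarantees against pessimistic frontiers cannot be extended to other families or orders. Tractable inference does not control the resulting error, which is polynomial on trees and exponential at treewidth two. Our examples are worst cases whose marginals are close to the boundary, and we have not determined the smallest alphabets for which they exist.

## A Proofs

We write $z\perp V$ if $\sum_xz(x)f(x)=0$ for all $f\in V$. Adding such a $z$ to a distribution does not change its fit. The Shannon entropy is $H$, and the binary entropy function is $H_2$.

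### Proof of Proposition 1

Suppose that every nonempty set of vertices is a face. The set of all vertices is then $\mathcal X$, and each $\mathcal X\setminus\{v\}$ is a face. So $V$ contains all indicators, and $\mathcal M$ is a histogram family.

Hence there is a minimal nonempty set $S$ of vertices that is not a face, and $|S|\ge2$. Let $U$ be uniform on $S$. The support of $\hat U$ strictly contains $S$, so $z=\hat U-U\perp V$ is nonnegative and not identically zero outside $S$.

For $s\in S$, the face $S\setminus\{s\}$ is the zero set of a nonnegative $f\in V$. The equation $\sum zf=0$ then gives $z(s)<0$. Choose $y\in S$ minimizing $|z(y)|$, and rescale so that $z(y)=-1$. Since $\sum z=0$,
$$r:=\sum_{x\notin S}z(x)\ge|S|\ge2.$$

Let $F=S\setminus\{y\}$, and let $Q$ be proportional to $h$ on $F$. Then $\hat Q=Q$. For small $t$, the vector $P_t+tz$ is a distribution with the moments of $P_t$, so
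$$H_h(\hat P_t)\ge H_h(P_t+tz)=\log h(F)+rt\log(1/t)+O(t).$$
Put $w=\hat P_t(F^c)$. Matching the mean of a function defining $F$ gives $w=O(t)$. Therefore
$$H_h(\hat P_t)\le(1-w)\log h(F)+w\log h(F^c)+H_2(w)=\log h(F)+w\log(1/w)+O(t).$$
As $w\log(1/w)$ is increasing near zero, $w\ge(r-o(1))t$.

At every order, $D_\alpha(Q\|P_t)=-\log(1-t)$, while data processing gives $D_\alpha(\hat Q\|\hat P_t)\ge-\log(1-w)$. Thus $\kappa_\alpha\ge2$. For two independent bits, additivity and data processing give $\kappa_\alpha\le2$. ∎

### Proof of Proposition 2

Suppose that the conclusion fails. Take $G,Q\in\mathcal M$ and $P=G+tz$, with $z\perp V$ and $|t|$ small, so that $\hat P=G$. The choice $R=Q$ is the only one with zero divergence to $Q$. Hence $t=0$ must minimize $D_\alpha(G+tz\|Q)$ in the inclusive case, and $D_\alpha(Q\|G+tz)$ in the exclusive case.

For finite $\alpha$, differentiation in $t$ gives $(G/Q)^{\alpha-1}\in V$ or $(G/Q)^{-\alpha}\in V$, respectively. The exponent is nonzero and $G$ is arbitrary, so $e^f\in V$ for all $f\in V$. For an injective $f\in V$, the functions $e^{jf}$ with $0\le j<|\mathcal X|$ span all functions, by the Vandermonde determinant. This is a contradiction.

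For $\alpha=\infty$, some vertex $v$ has $1_v\notin V$. Otherwise $1-\sum_v1_v\in V$ would vanish at all vertices, hence everywhere, and $\mathcal M$ would be a histogram family. Choose $z\perp V$ with $z(v)\ne0$. Choose $G$ so that $G/Q$, respectively $Q/G$, has its unique maximum at $v$. The divergence then has a nonzero derivative at $t=0$, again a contradiction. ∎

### Proof of Proposition 3

**Necessity.** Suppose that $\kappa_\alpha<\infty$, and fix a vertex $v$ and a facet $F\ni v$. Perturb $\ell_F$ to an injective $g\in V$ with minimum $g(v)=0$. Take the perturbation so small that the minimizer of $g$ outside $F$ has $\ell_F=1$.

List the points as $x_0=v,x_1,\dots$ in increasing order of $g$. Let $F_j$ be the smallest face containing $x_0,\dots,x_j$. Call $x_j$ a *record* if $j\ge1$ and $F_j\ne F_{j-1}$. The dimension increases at each record, so there are at most $d$ records.

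*Claim: if $f\in V$ vanishes at $v$ and is nonnegative at the records, then $f\ge0$.*

Let $G\propto he^{-\beta g}$ with $\beta\to\infty$. Implied constants below do not depend on $\beta$. Let $U_j$ be uniform on $\{x_0,\dots,x_j\}$, and put $m_j=\min_{i\le j}G(x_i)\asymp e^{-\beta g(x_j)}$. Then $G+m_j(\hat U_j-U_j)$ is a distribution with fit $G$, and it is at least $m_j\hat U_j$. Let $Q$ be the average of these distributions over $j$.

For a point $x$, let $r(x)=x_j$, where $j$ is the first index with $x\in F_j$. This point is $v$ or a record, and it comes no later than $x$. Since $\hat U_j$ has support $F_j$,
$$\hat Q=G,\qquad Q(x)\gtrsim e^{-\beta g(r(x))}.$$
Fix $s>0$ so small that $g'=g+sf$ orders the points as $g$ does. Then $g'(x)\ge g'(r(x))\ge g(r(x))$. Put $a=1-1/\alpha$ and $P=\hat P\propto he^{-a\beta g'}$. We obtain
$$P^{1/a}/Q\lesssim1,\qquad\hat P^{1/a}/\hat Q\asymp e^{-\beta sf}.$$
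For $\alpha>1$ we have $D_\alpha(P\|Q)=\log\max(P^{1/a}/Q)+O(1)$, and likewise for the fits. The first divergence is bounded, so the second is bounded too. This forces $f\ge0$ and proves the claim.

Applying the claim to $\pm f$ shows that evaluation at the records is injective on the $d$-dimensional space $\{f\in V:f(v)=0\}$. So there are exactly $d$ records $e_1,\dots,e_d$. The dual basis, defined by $\lambda_i(e_j)=\delta_{ij}$, is nonnegative by the claim.

Every nonnegative $f\in V$ vanishing at $v$ equals $\sum_if(e_i)\lambda_i$. Hence the facets through $v$ are the zero sets of the $\lambda_i$, say with $F=\{\lambda_1=0\}$. The first point outside $F$ is a record, so it is $e_1$. It satisfies $\ell_F(e_1)=1$ and lies on all the other facets through $v$.

**Sufficiency.** Constants now depend only on $\mathcal M$ and $\alpha$. We may assume that $P$ and $Q$ have full support. Indeed, mixing both with the same uniform noise does not increase $D_\alpha$, the fit is continuous, and $D_\alpha$ is lower semicontinuous. Put $u_F=\mathbb E_P\ell_F$ and $w_F=\mathbb E_Q\ell_F$.

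Let $v$ be a vertex maximizing $\hat P/h$. Let $\ell_1,\dots,\ell_d$ belong to the facets through $v$, with means $u_1,\dots,u_d$. Smoothness gives points $e_j$ with $\ell_i(e_j)=\delta_{ij}$. Thus
$$\hat P(x)\propto h(x)\prod_ia_i^{\ell_i(x)},\qquad0<a_i\le1,$$
with a normalizer of order one. Since the nonzero values of $\ell_i$ are at least $1$,
$$u_i\asymp a_i\asymp\hat P(e_i),\qquad\mathbb E_{\hat P}\ell_i^2\lesssim u_i,\qquad\mathbb E_{\hat P}\ell_i\ell_j\lesssim u_iu_j\quad(i\ne j).$$
Also $\hat P(v)\asymp1$, so $u_F\asymp1$ for facets not containing $v$. Hence
$$\hat P(x)\asymp\prod_Fu_F^{\ell_F(x)}.\tag{1}$$

Let $\Sigma$ be the covariance matrix of $\ell=(\ell_i)$ under $\hat P$. The variance of $\sum c_i\ell_i$ is at least $\sum_i\hat P(v)\hat P(e_i)c_i^2$. So $\Sigma\succeq c\operatorname{diag}(u_i)$ for a constant $c>0$, and $|(\Sigma^{-1})_{ij}|\lesssim(u_iu_j)^{-1/2}$.

Split $\Sigma=\Lambda+E$ into its diagonal and off-diagonal parts. Then $\Lambda_{ii}\asymp u_i$ and $|E_{ij}|\lesssim u_iu_j$. It follows that, entrywise,
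$$\Sigma^{-1}=\Lambda^{-1}-\Lambda^{-1}E\Lambda^{-1}+\Lambda^{-1}E\Sigma^{-1}E\Lambda^{-1}=\Lambda^{-1}+O(1).$$

Apply these estimates at each point of the segment $P_t=Q+t(P-Q)$, whose moments $u_F(t)$ are affine in $t$. The natural parameters have derivative $\Sigma^{-1}\dot u$, so
$$\frac{d}{dt}\log\hat P_t(x)=(\ell(x)-u(t))^\top\Sigma^{-1}\dot u\le C\sum_F\frac{(\dot u_F)_+}{u_F(t)}+C\,\mathrm{TV}(P,Q).$$
The final bound does not depend on the vertex chosen at time $t$. Both $(\log(u_F/w_F))_+$ and $\mathrm{TV}(P,Q)$ are at most $D_\infty(P\|Q)$. Integration therefore gives $\kappa_\infty<\infty$.

Now let $1<\alpha<\infty$. Along the same segment,
$$4\Big\|\frac{d}{dt}\sqrt{\hat P_t}\Big\|_2^2=\dot u^\top\Sigma^{-1}\dot u\lesssim\sum_F\frac{\dot u_F^2}{u_F(t)}.$$
Taking square roots and integrating gives
$$\big\|\sqrt{\hat P}-\sqrt{\hat Q}\big\|_2\lesssim\sum_F|\sqrt{u_F}-\sqrt{w_F}|\lesssim\|\sqrt P-\sqrt Q\|_2\le\sqrt{D_\alpha(P\|Q)}.\tag{2}$$

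Put $\phi(r)=r^\alpha-1-\alpha(r-1)\ge0$ and $I=\sum Q\phi(P/Q)=e^{(\alpha-1)D_\alpha(P\|Q)}-1$. Define $\hat I$ in the same way for the fits. Jensen's inequality gives $w_F\phi(u_F/w_F)\lesssim I$. Consequently $b_F=u_F^\alpha w_F^{1-\alpha}$ satisfies $b_F\lesssim1+I$ always, and $b_F\lesssim I$ when $u_F\ge2w_F$. By (1),
$$\hat P(x)^\alpha\hat Q(x)^{1-\alpha}\lesssim\prod_Fb_F^{\ell_F(x)}.$$
If $I\ge1$, this gives $\log(1+\hat I)\lesssim\log(1+I)$, as required.

Suppose that $I\le1$. By (1), there is a constant $T\ge1$ such that $\hat P(x)>T\hat Q(x)$ implies $u_F\ge2w_F$ for some $F$ with $\ell_F(x)\ge1$. Such points contribute $O(I)$ to $\hat I$. For the other points, use $\phi(r)\lesssim(\sqrt r-1)^2$ on $[0,T]$ together with (2). Thus $\hat I\lesssim D_\alpha(P\|Q)$, and $D_\alpha(\hat P\|\hat Q)\le\hat I/(\alpha-1)$ finishes the proof. ∎

### Proof of Proposition 4

Let $ij$ be an edge, and suppose that $f\in V$ is supported on $\{x_i=a,x_j=b\}$. On that set, $f$ equals its mixed second difference in the coordinates $i,j$, which does not depend on the other coordinates. So $f$ is a multiple of the indicator of the set, and this indicator defines a facet. If $jk$ is another edge, then
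$$\sum_a1\{x_i=a,x_j=2\}=\sum_c1\{x_j=2,x_k=c\}$$
is a linear dependence among distinct facets through the all-ones vertex. The family is not smooth, and Proposition 3 applies.

For the remaining claims, recall how consistent bag marginals $y$ on a tree decomposition are *glued*: sample the root bag, and then each further bag conditionally on its intersection with its parent. The result $R_y$ maximizes entropy given $y$. Replacing the conditional distributions one at a time shows that
$$\|R_y-R_{y'}\|_1\le2\|y-y'\|_1,\tag{3}$$
since each replacement costs at most the distance on the bag plus the distance on the intersection.

On a tree, the fit is glued from the edge marginals, so (3) gives the total variation bound. The chain rule gives $D(\hat P\|\hat Q)\le\sum_eD(P_e\|Q_e)\le(n-1)D(P\|Q)$. For $\alpha<1$, substitute $\hat R$ for $R$ in the formula
$$(1-\alpha)D_\alpha(P\|Q)=\inf_R\{\alpha D(R\|P)+(1-\alpha)D(R\|Q)\}$$
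(van Erven and Harremoës, 2014, Theorem 30), applied to the fits.

For the lower bound, use two letters. Let $P_t$ be a uniformly random proper 2-coloring with probability $t$, and a uniformly random constant word otherwise. Its fit has a uniform root and changes letter across each edge independently with probability $t$. Hence $D_\alpha(\hat P_s\|\hat P_t)=(n-1)D_\alpha(P_s\|P_t)$. ∎

### Proof of Proposition 5

Put $L=n-4$, and let $U$ denote the uniform distribution on all configurations.

**Step 1: equalizing marginals.** Consider a graph with $k$ edges and no isolated sites. Suppose that the edge marginals of $A$ and $B$ are within $\varepsilon$ in total variation, and that $\eta=2kq^2\varepsilon<1$. We claim that some $P\ge(1-\eta)A$ has the edge marginals of $(1-\eta)B+\eta U$.

Let $g=(B-A)/U$, and define
$$f=\sum_e\mathbb E_U[g\mid x_e]-\sum_i(\deg i-1)\,\mathbb E_U[g\mid x_i].$$
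This is the sum of the site and edge components in the orthogonal decomposition of $g$ under the product measure $U$. Hence $fU$ has the edge marginals of $B-A$. Moreover $|f|\le kq^2\varepsilon+2kq\varepsilon\le\eta$. So
$$P=(1-\eta)A+(\eta+(1-\eta)f)U$$
is a distribution with the claimed properties.

**Step 2: a chain with a small boundary.** Take vertices $a^i_j$ with $0\le i\le L$ and $j\in\mathbb Z_3$, and let $\gamma_i=\sum_j[a^i_j,a^i_{j+1}]$. Let $T_0=[a^0_0,a^0_1,a^0_2]$. For $1\le i\le L$, write $a=a^{i-1}$ and $b=a^i$, and put
$$T_i=\sum_{j\in\mathbb Z_3}\Big([b_j,a_{2j},a_{2j+1}]+[b_j,a_{2j+1},a_{2j+2}]+[b_j,a_{2j+2},b_{j+1}]\Big).$$
Let $K$ be the simplicial complex formed by all these triangles. With $\partial[x,y,w]=[x,y]+[y,w]+[w,x]$, we have $\partial T_0=\gamma_0$ and $\partial T_i=2\gamma_{i-1}-\gamma_i$. Thus
$$c=T_0-\sum_{i=1}^L2^{-i}T_i\qquad\text{satisfies}\qquad\partial c=2^{-L}\gamma_L.\tag{4}$$

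No nonzero real 2-chain on $K$ has zero boundary. To see this, consider the highest block $i\ge1$ that such a chain uses. The edges $b_jb_{j+1}$ force the coefficients of the third triangles to vanish. The edges $b_ja_{2j+2}$ and $b_ja_{2j+1}$ then do the same for the second and first triangles. Only $T_0$ remains, and $\partial T_0\ne0$.

A *flag* is a triple $(u,e,\tau)$ consisting of a vertex, an edge and a triangle of $K$ with $u\in e\subset\tau$. For a 2-chain $c'$, let $z_{c'}(u,e,\tau)$ be the coefficient in $\partial(c'_\tau\tau)$ of $e$ oriented away from $u$.

The six flags of a triangle form a hexagon in which neighbors share $u$ or $e$. So a signed measure on flags has zero $(u,\tau)$ and $(e,\tau)$ marginals exactly when it alternates around each hexagon, that is, when it equals some $z_{c'}$. The $(u,e)$ marginal of $z_{c'}$ is the corresponding coefficient of $\partial c'$. Therefore *a distribution on flags is determined by its three pair marginals*.

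Let $A_+$ and $A_-$ be the normalized positive and negative parts of $z_c$. Both parts have mass $3\|c\|_1\ge3$. The two distributions have disjoint supports and equal $(u,\tau)$ and $(e,\tau)$ marginals. By (4), their $(u,e)$ marginals are within $2^{-L}$ in total variation. They also have equal entropy, since each triangle has three flags of each sign.

**Step 3: writing flags on the cycle.** The *level* $|\cdot|$ of a simplex is the largest superscript of its vertices. Every flag satisfies $|u|\le|e|\le|\tau|\le|u|+1$, and each level has at most 3 vertices, 12 edges and 9 triangles.

Label a simplex by its dimension, the parity of its level, and its index within the level. Two simplices with the same label and with levels differing by at most one are equal. The alphabet consists of the vertex labels, the edge labels, and an "in" and an "out" copy of each triangle label. It has $6+24+36=66$ letters.

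Encode a flag by the following word, which has four nonempty runs.

| Sites | Letter |
|---|---|
| $1,\dots,\lvert u\rvert+1$ | in-label of $\tau$ |
| $\lvert u\rvert+2,\dots,\lvert e\rvert+2$ | label of $u$ |
| $\lvert e\rvert+3,\dots,\lvert\tau\rvert+3$ | label of $e$ |
| $\lvert\tau\rvert+4,\dots,n$ | out-label of $\tau$ |

The site of a vertex or edge letter leaves only two consecutive possible levels, so the letter and its site identify the simplex. A triangle is identified by its label and any one of its vertices. The neighboring pairs at the three changes of run therefore identify $(u,\tau)$, $(u,e)$ and $(e,\tau)$, respectively.

We claim that a word is a flag word whenever each of its $n$ neighboring pairs occurs at the same sites in some flag word. The pair at sites $n,1$ forces an out-letter and an in-letter with the same label. Every other pair repeats a letter or advances to the next type, so the word has four runs in the right order. Each repeated pair comes from a single flag word, so the two middle runs identify one vertex $u$ and one edge $e$. The second and third changes give $u\in e\subset\tau$, where $\tau$ has the out-label. The three changes occur after sites $|u|+1$, $|e|+2$ and $|\tau|+3$. This proves the claim.

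Identify $A_\pm$ with distributions on words. Any distribution with the cycle marginals of $A_\pm$ is supported on flag words, by the claim, and has the same three pair marginals on flags. By Step 2 it equals $A_\pm$. In particular, $\hat A_\pm=A_\pm$.

Conversely, fix a site $j$ and a pair of letters. Whether a flag word shows that pair at sites $j,j+1$ (cyclically) depends only on:

- $(u,\tau)$, if the first letter is an in-letter;
- $(u,e)$, if it is a vertex letter;
- $(e,\tau)$, otherwise.

So each cycle marginal of $A_+$ is within $2^{-L}$ of that of $A_-$.

**Step 4: part (a).** Put $\eta=2nq^22^{-L}$ and $P_+=(1-\eta)A_++\eta U$. Step 1 gives $P_-\ge(1-\eta)A_-$ with the same edge marginals as $P_+$. Their common fit gives mass at most $1/2$ to the support of $A_s$ for one of the two signs $s$. Take $P=P_s$ and $Q=A_s$.

**Step 5: making the sign control the entropy.** Fix an orientation of each edge of $K$. Let $\sigma(u,e)=1$ if $u$ is the tail of $e$, and $-1$ otherwise. Let $\sigma'(e,\tau)$ be the sign of the coefficient of $e$ in $\partial(c_\tau\tau)$. The sign of $z_c$ at a flag is then $\sigma\sigma'$.

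A *valid configuration* on $\Theta_n$ is specified by a flag, a color $r\in\mathbb Z_3$, a sign $\xi=\pm1$, and colors $y_1,\dots,y_n$, as follows.

- The path carries the flag word, and its first two runs also carry $r$.
- Its third run also carries $\xi$ and $r+\xi\sigma$.
- Its fourth run also carries $r'=r+\xi\sigma-\xi\sigma'$.
- One additional site carries the label of $\tau$.
- The other $n$ additional sites carry the colors $y_i\in\mathbb Z_3\setminus\{r,r'\}$.

This needs at most $3(6+36)+6\cdot24=270$ letters at each site. A positive flag has $r'=r$, and so has $6\cdot2^n$ valid configurations. A negative flag has $r'\ne r$, and so has $6$. Let $B_\pm$ draw a flag from $A_\pm$ and then one of its valid configurations uniformly.

Every edge marginal of $B_+$ is within $2^{-L}$ of that of $B_-$. On the path, the decorations of a neighboring pair have a conditional law that depends only on the undecorated pair. Indeed, its first color and $\xi$ are uniform and independent, and the pair at which $\sigma$ or $\sigma'$ is used identifies that sign. An edge to the label site shows the label of $\tau$ and a uniform color. An edge to a site $y_i$ shows the label of $\tau$ and, for either sign of the flag, a uniform ordered pair of distinct colors. The label of $\tau$ has the same law under $A_+$ and $A_-$.

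Call an edge of $\Theta_n$ *violated* if it shows a pair that it shows in no valid configuration. A configuration without violated edges is valid. The label site replaces the closing edge in Step 3, so the undecorated word is a flag word, and each rule on decorations is enforced by a single edge.

Any distribution with the edge marginals of $B_-$ is thus supported on valid configurations and has flag law $A_-$. Uniform decorations maximize its entropy. Hence $Q:=B_-$ satisfies $\hat Q=Q$.

**Step 6: part (b).** Let $o(x)$ count the out-letters on the path, and let $m(x)$ count the violated edges. Define
$$\tilde G(x)\propto2^{\,o(x)-Mm(x)},$$
where $M=O(n)$ is chosen so that $q^{2n+1}2^{n-M}\le2^{-n}$. Then $\tilde G\in\mathcal M$ and $\max\log(1/\tilde G)=O(n^2)$.

Let $G$ be $\tilde G$ conditioned on validity. The choice of $M$ gives $D(G\|\tilde G)\le2^{-n}$. On a valid configuration, $o(x)=n-3-|\tau|$, so its weight is proportional to $|c_\tau|$. Therefore
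$$G=\frac{2^nB_++B_-}{2^n+1}.$$
In particular, the set $N=\operatorname{supp}Q$ has $\tilde G(N)\le G(N)\le2^{-n}$.

The graph has $3n+1$ edges. Apply Step 1 with $A=Q$, $B=G$ and $\eta=2(3n+1)q^22^{-L}$. We obtain $P\ge(1-\eta)Q$ with the same fit as $G_\eta=(1-\eta)G+\eta U$. The Pythagorean identity and convexity give
$$D(\hat P\|\tilde G)\le D(G_\eta\|\tilde G)\le2^{-n}+\eta\cdot O(n^2)=O(n^32^{-n}).$$
Finally, $\big(\sqrt{\hat P(N)}-\sqrt{\tilde G(N)}\big)^2\le D(\hat P\|\tilde G)$, and so $\hat P(N)=O(n^32^{-n})$. ∎

### Proof of Proposition 6

(a) We use the sensitivity theorem of Cook et al. (1986). Let $W$ be an integer matrix with $N$ columns and all subdeterminants at most $\Delta$ in absolute value. If $Wy\le b$ and the system $Wy'\le b'$ is feasible, then the latter has a solution with $\|y-y'\|_\infty\le N\Delta\|b-b'\|_\infty$.

Take a tree decomposition with at most $n$ bags of size at most $w+1$. Its bag marginals have $N\le nq^{w+1}$ entries. Nonnegativity, consistency, and agreement with given site and edge marginals form a linear system. Each row has at most $2q^{w+1}$ nonzero entries, all equal to $\pm1$. Hadamard's inequality gives $\Delta\le(2q^{w+1})^{N/2}$.

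By entropy maximization, $\hat Q$ is glued from its own bag marginals. The sensitivity theorem and (3) therefore give a distribution $R$ with the site and edge marginals of $P$ and with
$$\mathrm{TV}(R,\hat Q)\le\delta:=N^2\Delta\varepsilon.$$
We may assume that $\delta\le1$. Distributions at total variation distance $t$ have entropies within $t\log|\mathcal X|+H_2(t)$ (Zhang, 2007). For $t\le\delta$, this is at most $\omega=(n\log q+2)\sqrt\delta$.

Hence $H(\hat P)\ge H(R)\ge H(\hat Q)-\omega$, and by symmetry $H(\hat P)\le H(\hat Q)+\omega$. It follows that $D(R\|\hat P)=H(\hat P)-H(R)\le2\omega$. Pinsker's inequality gives
$$\mathrm{TV}(\hat P,\hat Q)\le\delta+\sqrt\omega\le C^n\varepsilon^{1/4}.$$

(b) Both $Q$ and $\hat Q$ are supported on the face $\operatorname{supp}\hat P$, where $\log\hat P$ agrees with an element of $V$. Thus
$$-\log\hat P(\operatorname{supp}\hat Q)\le-\mathbb E_{\hat Q}\log\hat P=-\mathbb E_Q\log\hat P\le\frac{-\mathbb E_P\log\hat P}{1-\eta}=\frac{H(\hat P)}{1-\eta}\le\frac{n\log q}{1-\eta}.\qquad∎$$

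### Proof of Proposition 7

With $s$ samples, each empirical edge marginal has expected total variation error at most $q/(2\sqrt s)$. Fitting the empirical distributions gives both upper bounds, by Propositions 4 and 6(a) and Markov's inequality.

For the lower bound, take $P,Q$ from Proposition 5(a). The quantity to be estimated is $0$ for the pair $(Q,Q)$ and at least $1/2$ for the pair $(P,Q)$. The laws of the samples in the two cases are within $s\eta$ in total variation. Success with probability $2/3$ therefore requires $s\ge1/(3\eta)=\Omega(2^n/n)$. ∎

### Proof of Proposition 8

The infimum is zero because $Q=\hat Q$ lies in the closure of $\mathcal M$. By Steps 2 and 5 above, $H(B_+)-H(Q)=n\log2$. Each of the $3n+1\le4n$ edge marginals of $B_+-Q$ has $\ell_1$ norm at most $2^{5-n}$. Hence
$$D(Q\|R_\theta)\ge D(B_+\|R_\theta)+n\log2-4n\,2^{5-n}\|\theta\|_\infty\ge n\left(\log2-2^{7-n}\|\theta\|_\infty\right).\qquad∎$$
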